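\documentclass[11pt]{article}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathsf U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Low}{Low}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
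\title{\Large\bf Tight Gaps for Local Relaxations of Nonlinear Gaussian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mallat--Zeitouni conjecture says that the Karhunen--Lo\`eve (KL) basis is
the best orthonormal basis in which to keep the $d$ largest coefficients of a
centered Gaussian vector. Gao, Ji and Liu proved this for retained energy up to
a factor $1+O(d^{-1/2})$, through a relaxation that sees only the law of each
coefficient. We determine how far one can go with the joint laws of any $\ell$
coefficients. In the worst case over dimensions and covariances, the best factor
that this information certifies is $1+\Theta(\ell^{-3/2}d^{-1})$, with absolute
implied constants, for every $\ell$ and all $d$ large in terms of $\ell$. The
lower bound is an explicit example and needs only $d\ge C\ell$. For
reconstruction error, we show that the best factor valid for all $d$ is exactly
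$6$ when $\ell$ is $1$ or $2$. In particular, the conjecture holds for
reconstruction error up to a factor $6$. More generally, the optimal constant in
the Litvak--Tikhomirov comparison for $\theta$-th powers of arbitrarily coupled
Gaussian variables is $\Gamma(2+\theta)$. We do not settle the conjecture itself.
\end{abstract}

\section{Introduction}

A transform coder fixes an orthonormal basis, expands each sample in it, and
stores a few coefficients. When the stored positions are fixed in advance,
principal component analysis (PCA) finds the basis of least mean-square error.
A nonlinear coder stores the $d$ largest coefficients of each sample instead.
Its error is a sum of order statistics, and so depends on the joint law of the
coefficients. For Gaussian data the eigenbasis of the covariance, or KL basis,
is still expected to be the best choice. Write $\Top_d(y^2)$ for the sum of the
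$d$ largest squared coordinates of $y$.

\begin{conjecture}[\citealp{MZ}]
\label{conj:mz}
If $X\in\RR^p$ has independent centered Gaussian coordinates, then
$\E\Top_d((VX)^2)\le\E\Top_d(X^2)$ for all $V\in O(p)$ and $1\le d<p$.
\end{conjecture}

\citet{GJL} proved this inequality up to a factor $1+O(d^{-1/2})$. They bound
the retained energy by a threshold relaxation, which uses the law of each
coordinate of $VX$ and nothing else, and they suggest that a full solution must
account for the dependence between coordinates. There is a systematic way to do
so: keep the joint laws of all pairs, then of all triples, and so on. We call
the best bound that follows from the laws of all $\ell$-tuples the
\emph{level-$\ell$ relaxation}. Level $1$ is the threshold relaxation and level
$p$ is exact. This paper measures what each level can prove.

\paragraph{Prior work and obstacles.}
\citet{MZ} settled the case $d=1$. They also record an example of van Handel in
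which dependence increases the retained energy at fixed variances, so the
coordinates cannot simply be made independent. \citet{LT} showed that doing so
costs only a constant factor in reconstruction error. For the sum of the $k$
smallest $\theta$-th powers their constant is $6(C\theta)^\theta$, with $C$ an
unspecified absolute constant. For $k=1$, the constant $\Gamma(2+\theta)$ had
been obtained by \citet{GLSW}. The retained-energy bound of \citet{GJL} applies
the correlation gap \citep{ADSY} of the uniform matroid \citep{KS} to each level
set of the squared coordinates. That gap is sharp for a single level set. We
will see that it is not sharp after integration over the levels.

In the KL basis, the level-$\ell$ relaxation optimizes over $\ell$-wise
independent Gaussian variables. Bounded independence is well understood for
majority and halfspaces, where the error is $\ell^{-1/2}$ up to logarithms
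\citep{BGP,DGJSV}. Two difficulties are added here. The quantity to be measured
is only a $1/d$ fraction of the objective. Moreover, an upper bound must cover
every basis, and hence correlated coordinates with variances on all scales.

\paragraph{Our results and proof sketch.}
Let $\Gap_{d,\ell}$ be the worst ratio of the level-$\ell$ relaxation to the
energy retained by the KL basis. Theorem~\ref{thm:main} shows that
$\Gap_{d,\ell}\le1+2/d$ always, and that
\[
  \Gap_{d,\ell}=1+\Theta\bigl(\ell^{-3/2}d^{-1}\bigr)
  \qquad\text{for }d\ge d_0(\ell).
\]
Thus the exponent $1/2$ of \citet{GJL} improves to $1$, and no fixed level
improves it further. Theorem~\ref{thm:error} extends the constant
$\Gamma(2+\theta)$ to all $k$ and shows that it is optimal. For $\theta=2$ it
gives the factor $6$ for reconstruction error.

Our example has two eigenvalues. There are $2d$ coordinates of variance one, and
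many coordinates of small variance whose largest squares concentrate at the
median of $\chi_1^2$. The second group acts as a floor. As a function of the
number $N$ of coordinates of the first group above the floor, the retained
energy has a jump in its second difference at $N=d$. We perturb the binomial law
of $N$ by an oscillating kernel that preserves $\ell$ moments and detects this
jump. Passing from moments of a count to $\ell$-wise independence is a standard
device; see \citet{BGP}.

For the matching upper bound, we show that an instance with a gap of order $1/d$
must nearly attain equality in the majorization step. This forces its
correlations to be weak. In a window of width $d^{-1/2}$ around the threshold,
the problem then converges to a one-dimensional moment problem for a function
with a bounded monotone second derivative. Such a function is determined in
expectation to within $O(\ell^{-3/2})$ by $\ell$ Gaussian moments. The factor
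$6$ has a separate short proof, which adapts the Poisson clock argument of
\citet{CCPV}.

\paragraph{Discussion.}
Our lower bounds limit arguments that use only low-dimensional marginals. They
are not counterexamples to Conjecture~\ref{conj:mz}, because the vectors we
construct are not jointly Gaussian. Indeed, letting $\ell$ grow in the upper
bound shows that the true ratio is $1+o(1/d)$, so every fixed level
overestimates the true optimum by order $1/d$. For jointly Gaussian vectors the
constant $6$ in the comparison with independent coordinates may be improvable.
It cannot go below $6/\pi$, by the formula of \citet{Kunisky} for the cosine
covariance.

\section{Preliminaries}

For $a\in\RR_+^p$, let $\Top_d(a)$ and $\Low_k(a)$ be the sums of the $d$
largest and the $k$ smallest entries. Powers of vectors are taken entrywise.
The variables $Z,Z_1,Z_2,\ldots$ are independent standard Gaussians with density
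$\varphi$. The letters $c,C$ denote positive constants that may change from line
to line, and are absolute unless stated otherwise. For $\Sigma\succeq0$ with
eigenvalue vector $\lambda$, and $g\sim N(0,\Sigma)$, put
\[
  \KL_d(\Sigma)=\E\Top_d(\lambda_1Z_1^2,\ldots,\lambda_pZ_p^2),
  \qquad
  \OPT_d(\Sigma)=\sup_{V\in O(p)}\E\Top_d((V^\top g)^2).
\]

A random vector $W$ is \emph{$\ell$-locally $N(0,A)$} if any set of at most
$\ell$ of its coordinates has the same joint law as under $N(0,A)$. Let
$\U_{d,\ell}(\Sigma)$ be the supremum of $\E\Top_d(W^2)$ over all $V\in O(p)$
and all $W$ that are $\ell$-locally $N(0,V^\top\Sigma V)$. It is non-increasing
in $\ell$ and at least $\OPT_d(\Sigma)$. Define
\[
  \Gap_{d,\ell}=\sup_{p\ge d,\ \Sigma\ne0}
  \frac{\U_{d,\ell}(\Sigma)}{\KL_d(\Sigma)}.
\]

For $s,t>0$ let
\[
  q_t(s)=\PP(sZ^2>t),\qquad f_t(s)=-\partial_tq_t(s),\qquad
  h_t(s)=\E(sZ^2-t)_+ ,
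\]
and let all three vanish at $s=0$. With $z=\sqrt{t/s}$ we have
$tf_t(s)=z\varphi(z)$. The standard bounds $1-q_t(s)\le\sqrt{2/\pi}\,z$ and
$q_t(s)\le\min\{\sqrt{2\pi},2/z\}\varphi(z)$ give, for $u>0$,
\begin{equation}
\label{eq:mills}
  (1-q_u(s))\,q_t(s)\le2\sqrt{ut}\,f_t(s),
  \qquad q_t(s)\le2s\,f_t(s).
\end{equation}
For $\mu\in\RR_+^p$ set $m_\mu(t)=\sum_iq_t(\mu_i)$ and
$H_\mu(t)=dt+\sum_ih_t(\mu_i)$. Then $H_\mu'=d-m_\mu$, and
$H_\mu''(t)=\sum_if_t(\mu_i)$ is nonnegative and non-increasing.

We recall the relaxation of \citet{GJL}. One has
$\Top_d(a)=\min_{t\ge0}\{dt+\sum_i(a_i-t)_+\}$. The diagonal $\mu$ of a matrix
$A\succeq0$ is majorized by its spectrum $\lambda$, and $h_t$ is convex. Hence
every $W$ that is $1$-locally $N(0,A)$ satisfies
\begin{equation}
\label{eq:relax}
  \E\Top_d(W^2)\le H_\mu(t)\le H_\lambda(t)\qquad(t>0).
\end{equation}
If $\Sigma$ has rank at most $d$, then $\KL_d=\U_{d,\ell}=\Tr\Sigma$. Otherwise
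there is a unique \emph{threshold} $\tau>0$ with $m_\lambda(\tau)=d$, and
\begin{equation}
\label{eq:levelone}
  \U_{d,1}(\Sigma)=H_\lambda(\tau)=\int_0^\infty\min\{d,m_\lambda(t)\}\,dt .
\end{equation}
This value is attained with $A$ diagonal. To see this, take a random $d$-set
containing each $i$ with probability $q_\tau(\lambda_i)$, and couple the
coordinates so that $W_i^2>\tau$ exactly on that set.

\section{Main Theorems and Their Proofs}

\begin{theorem}[Gap of the level-$\ell$ relaxation]
\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\ell\ge1$,
\begin{enumerate}
\item[(i)] $\Gap_{d,\ell}\le1+2/d$ for every $d\ge1$;
\item[(ii)] $\Gap_{d,\ell}\ge1+c\,\ell^{-3/2}d^{-1}$ for every $d\ge C\ell$;
\item[(iii)] $\Gap_{d,\ell}\le1+C\ell^{-3/2}d^{-1}$ for every $d\ge d_0(\ell)$.
\end{enumerate}
In particular, $\sup_{p,\Sigma}\OPT_d(\Sigma)/\KL_d(\Sigma)=1+o(1/d)$.
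\end{theorem}

\begin{theorem}[Sharp comparison for reconstruction error]
\label{thm:error}
Let $\theta>0$ and $1\le k\le p$. Suppose that $X_i$ and $W_i$ have law
$N(0,\mu_i)$, that the $X_i$ are independent, and that the $W_i$ are coupled
arbitrarily. Then
\begin{equation}
\label{eq:LT}
  \E\Low_k(|X|^\theta)\le\Gamma(2+\theta)\,\E\Low_k(|W|^\theta).
\end{equation}
For each $k$ and $\theta$, no smaller constant works for all $p$ and $\mu$, even
if the $W_i$ are pairwise independent. For $\ell\in\{1,2\}$,
\[
  \sup_{d,\ \operatorname{rank}\Sigma>d}\
  \frac{\Tr\Sigma-\KL_d(\Sigma)}{\Tr\Sigma-\U_{d,\ell}(\Sigma)}=6 .
\]
In particular, $\Tr\Sigma-\KL_d(\Sigma)\le6\,(\Tr\Sigma-\OPT_d(\Sigma))$ for all
$d$ and $\Sigma$.
\end{theorem}

Section~\ref{sec:first} bounds the loss at level one and
Section~\ref{sec:example} constructs the example.
Sections~\ref{sec:tools} and~\ref{sec:limit} prove the matching upper bound.
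Section~\ref{sec:clocks} treats reconstruction error, and
Section~\ref{sec:final} assembles the theorems.

\subsection{The loss of the threshold relaxation}
\label{sec:first}

We bound the loss by a single covariance, without separating the levels.

\begin{lemma}[Covariance bound]
\label{lem:first}
Let $\Sigma$ have rank $r>d$ and threshold $\tau$, and put
$\kappa=\KL_d(\Sigma)/d$. Then
$\U_{d,1}(\Sigma)-\KL_d(\Sigma)\le2\min\{\kappa,\sqrt{\tau\kappa}\}$.
\end{lemma}

\begin{proof}
Let $B_i=\lambda_iZ_i^2$ for the $r$ positive eigenvalues, let $T$ be the $d$-th
largest $B_i$, and let $N=\#\{i:B_i>\tau\}$. The convex function
$t\mapsto dt+\sum_i(B_i-t)_+$ equals $\Top_d(B)$ at $T$ and has slope $d-N$ at
$\tau$. Since $\E N=d$,
\[
  \U_{d,1}-\KL_d\le\E(N-d)(T-\tau)=\sum_i\Cov(\one_{B_i>\tau},T).
\]
Condition on $(B_j)_{j\ne i}$, and let $a\le b$ be its $d$-th and $(d-1)$-st
largest entries, with $b=\infty$ if $d=1$. Then
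$T=a+\int_a^b\one_{B_i>t}\,dt$. By \eqref{eq:mills}, the conditional covariance
is
\[
  \int_a^b\bigl(1-q_{t\wedge\tau}(\lambda_i)\bigr)q_{t\vee\tau}(\lambda_i)\,dt
  \le\int_a^b2\sqrt{t(t\wedge\tau)}\,f_t(\lambda_i)\,dt .
\]
The right side is the conditional mean of
$2\sqrt{T(T\wedge\tau)}\,\one_{B_i=T}$. The conditional mean of
$\one_{B_i>\tau}$ is constant, so we may average and sum over $i$ to get
$\U_{d,1}-\KL_d\le2\,\E\sqrt{T(T\wedge\tau)}$. Now use $\E T\le\kappa$ and
Jensen's inequality.
\end{proof}

\subsection{An $\ell$-wise independent example}
\label{sec:example}

We first construct the law of the count. For a sequence $\Phi$, write
$\mathcal L\Phi(j)=2\Phi(j)-\Phi(j+1)-\Phi(j-1)$.

\begin{lemma}[Detecting a jump in the second difference]
\label{lem:kernel}
Let $1\le\ell\le M\le d/40-1$ be integers and let $N_0\sim\Bin(2d,1/2)$. There
is a random variable $N\in\{0,\ldots,2d\}$ with the same first $\ell$ moments as
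$N_0$ and with the following property. If $D(j)=\mathcal L\Phi(d+j)$ vanishes
for $j<0$ and $\sum_{j=1}^M|D(j)-D(j-1)|\le D(0)/2$, then
\[
  \E\Phi(N)-\E\Phi(N_0)\ge c\,(M/\ell)^{3/2}d^{-1/2}D(0).
\]
\end{lemma}

\begin{proof}
For integers $a,b\ge0$ let
\[
  I(a,b)=\frac1{2\pi}\int_0^{2\pi}\sin^{2a}\omega\,\cos^{2b}\omega\,d\omega
  =\frac{\Gamma(a+\frac12)\Gamma(b+\frac12)}{\pi\,(a+b)!}.
\]
Lowering $a$ by one multiplies $I(a,b)$ by $(a+b)/(a-\frac12)\le2(a+b)/a$, and
likewise for $b$. Hence
$\binom au\binom bvI(a-u,b-v)\le I(a,b)(2(a+b))^{u+v}/(u!\,v!)$. Expanding both
powers, we obtain for $s\ge0$
\begin{equation}
\label{eq:shift}
  \frac1{2\pi}\int_0^{2\pi}(\sin^2\omega+s)^a(\cos^2\omega+s)^b\,d\omega
  \le I(a,b)\,e^{4(a+b)s}.
\end{equation}

Fix $b=M-\ell$, write $I_a=I(a,b)$, and define for $j\in\mathbb Z$
\[
  K_a(j)=\frac1{2\pi}\int_0^{2\pi}\sin^{2a}\omega\,\cos^{2b}\omega\;
  e^{2ij\omega}\,d\omega,
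  \qquad \Lambda(j)=K_\ell(j)-K_\ell(j+1).
\]
The sequence $K_a$ is real, is supported on $|j|\le a+b$, and satisfies
$|K_a|\le K_a(0)=I_a$ and $\mathcal LK_a=4K_{a+1}$. So $K_\ell$ and $\Lambda$
are orthogonal to all polynomials of degree less than $2\ell$, and $\Lambda$ is
supported on $-M-1\le j\le M$.

The integrand for $\Lambda(j)$ is
$-2i\sin^{2\ell+1}\omega\cos^{2b}\omega\,e^{i(2j+1)\omega}$, which is entire and
$2\pi$-periodic. Shift the contour by $\pm iy$, with the sign of $2j+1$. This
adds $\sinh^2y$ to both $|\sin|^2$ and $|\cos|^2$. The Cauchy--Schwarz
inequality and \eqref{eq:shift} give
\[
  |\Lambda(j)|\le2\sqrt{I_\ell I_{\ell+1}}\,
  \exp\bigl(-|2j+1|y+4(M+1)\sinh^2y\bigr).
\]
Take $y=|2j+1|/(10(M+1))$. On the support of $\Lambda$ we have $y\le1/5$, so
$4\sinh^2y\le5y^2$. The exponent is then at most
$-(2j+1)^2/(20(M+1))\le-2j^2/d$. On the other hand, for $0\le j\le d/2$,
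\[
  \PP(N_0=d\pm j)=4^{-d}\binom{2d}d\prod_{u=1}^j\frac{d-j+u}{d+u}
  \ge\frac{e^{-2j^2/d}}{2\sqrt d}.
\]
Therefore, with $\eps=1/(4\sqrt{dI_\ell I_{\ell+1}})$, the formula
\[
  \PP(N=d+j)=\PP(N_0=d+j)+\eps\Lambda(j)
\]
defines a probability law with the required moments. Summation by parts gives
\[
  \E\Phi(N)-\E\Phi(N_0)
  =\frac\eps4\sum_jK_{\ell-1}(j)\bigl(D(j)-D(j-1)\bigr)
  \ge\frac\eps8\,I_{\ell-1}D(0).
\]
Finally, $I_{\ell-1}/I_\ell\ge M/\ell$ and $I_\ell/I_{\ell+1}\ge M/(2\ell)$.
\end{proof}

\begin{lemma}[A two-eigenvalue example]
\label{lem:example}
If $d\ge C\ell$, then $\Gap_{d,\ell}\ge1+c\,\ell^{-3/2}d^{-1}$.
\end{lemma}

\begin{proof}
Let $t_0<1$ be the median of $Z^2$. Let $\Sigma$ be diagonal, with $2d$ entries
equal to $1$ and $n$ entries equal to $t_0/(2\log n)$. Take $N$ from
Lemma~\ref{lem:kernel} with $M=\lfloor c_0d\rfloor$, where $c_0\le1/80$ is fixed
below. Choose a uniform set $\mathcal S\subseteq\{1,\ldots,2d\}$ of size $N$.
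Given $\mathcal S$, let $W_1,\ldots,W_{2d}$ be independent standard Gaussians
conditioned on $W_i^2>t_0$ for $i\in\mathcal S$, and on $W_i^2\le t_0$
otherwise. A given set of $u\le\ell$ indices lies in $\mathcal S$ with
probability $\E\binom Nu/\binom{2d}u=2^{-u}$. So the $W_i$ are $\ell$-wise
independent standard Gaussians. Append $n$ independent coordinates of the second
variance. The resulting vector is $\ell$-locally $N(0,\Sigma)$.

As $n\to\infty$, each of the $d$ largest squares in the second group tends to
$t_0$ in $L^1$. The expected retained energy therefore tends to
$dt_0+\E\Phi(N)$, where $\Phi(N)$ is the conditional mean, given $N$, of the sum
of the $d$ largest values of $(W_i^2-t_0)_+$, $i\le2d$. In the same way,
$\KL_d(\Sigma)\to dt_0+\E\Phi(N_0)\le3d$. Integrating over levels and
substituting $u=2q_t(1)$ gives
\[
  \Phi(N)=\int_0^1\E\min\{d,\Bin(N,u)\}\,\frac{\eta(u)}u\,du,
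  \qquad
  \eta(u)=\frac{q_t(1)}{f_t(1)}=\int_0^\infty\sqrt{\frac t{t+s}}\,e^{-s/2}\,ds .
\]
The function $\eta$ is continuous and decreasing on $(0,1]$, with values in
$(0,2]$. Taking second differences in $N$, we find
\[
  D(j)=\mathcal L\Phi(d+j)
  =\int_0^1u\,\PP\bigl(\Bin(d+j-1,u)=d-1\bigr)\,\eta(u)\,du .
\]
This vanishes for $j<0$. For $j\ge0$ it equals $a_jb_j$, where
\[
  a_j=\frac d{(d+j)(d+j+1)},\qquad b_j=\E\,\eta(\beta_j),\qquad
  \beta_j\sim\operatorname{Beta}(d+1,j+1).
\]
Since $a_j$ decreases and $b_j$ increases,
\[
  \sum_{j=1}^M|D(j)-D(j-1)|\le a_0(b_M-b_0)+b_M(a_0-a_M).
\]
As $d\to\infty$, we have $da_0\to1$, $da_M\to(1+c_0)^{-2}$, $b_0\to\eta(1)$ and
$b_M\to\eta(1/(1+c_0))$. So for a small absolute $c_0$ and all $d\ge C$, the sum
is at most $D(0)/2$ and $D(0)\ge c/d$. If $d\ge C\ell$ then $\ell\le M$, and
Lemma~\ref{lem:kernel} gives $\E\Phi(N)-\E\Phi(N_0)\ge c\,\ell^{-3/2}$.
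Dividing by $3d$ completes the proof.
\end{proof}

\subsection{Stability of majorization and moment matching}
\label{sec:tools}

The upper bound uses two tools. The first describes near equality in the second
inequality of \eqref{eq:relax}. Coordinates of variance zero are omitted
whenever correlations appear.

\begin{lemma}[Stability of majorization]
\label{lem:stable}
Let $A\succeq0$ have spectrum $\lambda$, diagonal $\mu$ and correlations
$r_{ij}=A_{ij}/\sqrt{\mu_i\mu_j}$. Suppose that $H_\lambda(t)-H_\mu(t)\le S$ for
some $t\in[\frac12,2]$. Then for every $R\ge4$,
\begin{equation}
\label{eq:corr}
  \sum_{\substack{i\ne j\\ \mu_i,\mu_j\le R}}
  r_{ij}^2\sqrt{q_t(\mu_i)q_t(\mu_j)}\le C_{S,R},
  \qquad
  \sum_{\substack{i\ne j\\ \mu_i,\mu_j\in(R,2R]}}r_{ij}^2\le C_SR .
\end{equation}
Moreover, if $F$ is continuous with compact support in $(0,\infty)$ and
$\eps>0$, then
\begin{equation}
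\label{eq:spectra}
  \Bigl|\sum_iF(\lambda_i)-\sum_iF(\mu_i)\Bigr|
  \le\eps\bigl(m_\lambda(t)+m_\mu(t)\bigr)+C_{F,\eps}S .
\end{equation}
\end{lemma}

\begin{proof}
Write $h=h_t$. Then $h''(s)=z^5\varphi(z)/t$ with $z=\sqrt{t/s}$, which is
bounded and unimodal in $s$. Put
\[
  \Br(s,u)=h(s)-h(u)-h'(u)(s-u)
  =(s-u)^2\int_0^1(1-\alpha)\,h''\bigl(u+\alpha(s-u)\bigr)\,d\alpha .
\]
Let $B$ be a principal submatrix of $A$ with eigenvalues $s_k$, and let
$\pi_{ik}$ be the squared entries of its orthogonal eigenvector matrix. Then
$\pi$ is doubly stochastic, $\sum_k\pi_{ik}s_k=\mu_i$, and
\begin{equation}
\label{eq:breg}
  \sum_k\pi_{ik}(s_k-\mu_i)^2=\sum_{j\ne i}B_{ij}^2,
  \qquad
  \sum_{i,k}\pi_{ik}\Br(s_k,\mu_i)=\sum_kh(s_k)-\sum_ih(B_{ii})\le S .
\end{equation}
The inequality holds because the $s_k$, together with the remaining $\mu_i$, form
the diagonal of $A$ in another orthonormal basis.

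Suppose that the diagonal entries of $B$ are at most $2R$. If $s_k>4R$, then
\eqref{eq:breg} gives $S\ge\Br(s_k,2R)\ge c(s_k-4R)R^{-3/2}$. So all $s_k$ are
at most $L=C_SR^{3/2}$. We now bound $\Br(s,u)$ from below for $s\le L$,
writing $v=u+\alpha(s-u)$.

If $R<u\le2R$ and $\alpha\le c_SR^{-1/2}$, then $v\in[R/2,3R]$ and
$h''(v)\ge cR^{-5/2}$. Hence $\Br(s,u)\ge c_SR^{-3}(s-u)^2$, and
\eqref{eq:breg} gives the second bound in \eqref{eq:corr}.

If $0<u\le R$ and $\alpha\le u/(2R)$, then $1/v\le1/u+1/R$ and $v\le L$. This
implies $h''(v)\ge c_{S,R}h''(u)$: for $v\le u$ by the formula for $h''$, and
for $v\ge u$ by unimodality and boundedness. Using $q_t(u)\le2\varphi(z)/z$ with
$z=\sqrt{t/u}$, we get
\[
  \Br(s,u)\ge c_{S,R}\,u\,h''(u)(s-u)^2\ge c_{S,R}\,q_t(u)(s-u)^2/u^2 .
\]
Thus $\sum_{i\ne j}B_{ij}^2\,q_t(\mu_i)/\mu_i^2\le C_{S,R}$ for the submatrix on
$\{i:0<\mu_i\le R\}$. The arithmetic--geometric mean inequality gives the first
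bound in \eqref{eq:corr}.

Finally,
$|F(s)-F(u)|\le\eps(q_t(s)+q_t(u))+C_{F,\eps}\Br(s,u)$ for all $s,u\ge0$. To
check this, we may assume that $s$ or $u$ lies in the support of $F$. If
$|s-u|$ is small, the first term suffices by uniform continuity. Otherwise
$\Br(s,u)$ is bounded below, because $h''$ is bounded below near the support.
Summing against $\pi$ with $B=A$ proves \eqref{eq:spectra}.
\end{proof}

The second tool follows from classical Fourier smoothing.

\begin{lemma}[Moment matching]
\label{lem:moments}
Let $\ell\ge4$ be even. Suppose that $\E\xi^j=\E Z^j$ for $j<\ell$ and that
$\E\xi^\ell\le\E Z^\ell$. If $F'$ is convex, non-decreasing and $2$-Lipschitz on
$\RR$, then $|\E F(\xi)-\E F(Z)|\le C\ell^{-3/2}$.
\end{lemma}

\begin{proof}
Put $T=\sqrt\ell/4$. By Taylor's theorem,
\[
  \Delta(u)\coloneqq|\E e^{iu\xi}-\E e^{iuZ}|
  \le\frac{2(u^2/2)^{\ell/2}}{(\ell/2)!}\le2^{1-\ell}|u/T|^\ell .
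\]
Esseen's inequality \citep[Section XVI.3]{Feller} bounds the Kolmogorov distance
between $\xi$ and $Z$ by $C\int_{-T}^T\Delta(u)|u|^{-1}du+C/T\le C/T$. So the
function $G(a)=\E(\xi-a)_+^2-\E(Z-a)_+^2$ satisfies $\|G''\|_\infty\le C/T$. It
is integrable, because two moments agree and the third is finite, and
$|\widehat G(u)|=2\Delta(u)/|u|^3$. Fix an even Schwartz function $w$ of
integral one whose Fourier transform is supported in $[-1,1]$, and let
$w_T(a)=Tw(Ta)$. Then
\[
  \|G\|_\infty\le\|G-G*w_T\|_\infty+\|G*w_T\|_\infty
  \le\frac{C\|G''\|_\infty}{T^2}+C\int_{-T}^T|\widehat G|\le C\ell^{-3/2}.
\]
Since $F''$ is non-decreasing with values in $[0,2]$, the function $F$ is a
quadratic polynomial plus
$\frac12\int[(y-a)_+^2-\one_{a<0}(y-a)^2]\,dF''(a)$. Therefore
$|\E F(\xi)-\E F(Z)|=\frac12|\int G\,dF''|\le\|G\|_\infty$.
\end{proof}

\subsection{The scaling limit at the threshold}
\label{sec:limit}

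\begin{lemma}[Asymptotic upper bound]
\label{lem:upper}
For every even $\ell\ge4$,
$\limsup_{d\to\infty}d\,(\Gap_{d,\ell}-1)\le C\ell^{-3/2}$.
\end{lemma}

\begin{proof}
Call the upper limit $\gamma$. It is finite by Lemma~\ref{lem:first}, and we may
assume $\gamma>0$. Along a sequence $d\to\infty$, choose matrices $A$ with
spectrum $\lambda$ and diagonal $\mu$, and vectors $W$ that are $\ell$-locally
$N(0,A)$, such that
\[
  \E\Top_d(W^2)-\KL_d=(\gamma+o(1))\kappa,\qquad\kappa=\KL_d/d .
\]
We pass to subsequences freely. In Steps 1--4, constants may depend on the
sequence.

\medskip\noindent\emph{Step 1: the limiting profile.}
The rank of $A$ exceeds $d$. Scale $A$ so that its threshold is $1$, and write
$\U=H_\lambda(1)\ge d$. Lemma~\ref{lem:first} gives
$(\gamma+o(1))\kappa\le\U-\KL_d\le2\sqrt\kappa$. Hence $\kappa=O(1)$, and then
$\kappa\ge1-o(1)$. We conclude that
\begin{equation}
\label{eq:norm}
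  \U=O(d),\qquad\U-\KL_d=O(1),\qquad
  \gamma\le\liminf\bigl(\E\Top_d(W^2)-\KL_d\bigr).
\end{equation}
From now on $t=t(x)=1+x/\sqrt d$. The functions $\Psi_d(x)=H_\lambda(t)-\U$ are
convex and nonnegative, vanish at $0$, and have concave derivatives. By Helly's
selection theorem, we may assume that they converge pointwise to some
$\Psi:\RR\to[0,\infty]$. Since $\Psi_d''$ is non-increasing,
\begin{equation}
\label{eq:second}
  \eps^2\Psi_d''(x')\le\Psi_d(x)-2\Psi_d(x-\eps)+\Psi_d(x-2\eps)
  \qquad\text{for all }x'\ge x .
\end{equation}
So if $\Psi$ is finite on an interval, it is finite to the right of it. The
interior $\mathcal D$ of $\{\Psi<\infty\}$ is therefore either empty or of the
form $(x_0,\infty)$ with $-\infty\le x_0\le0$. In the latter case
$\Psi(0+)=0$ by convexity, and $\Psi_d\to\Psi$ and $\Psi_d'\to\Psi'$ locally
uniformly on $\mathcal D$.

\medskip\noindent\emph{Step 2: only levels near the threshold matter.}
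Let $N_t=\#\{i:\lambda_iZ_i^2>t\}$ and
$\xi_d(x)=(N_t-m_\lambda(t))/\sqrt d$. We have
$\KL_d=\int_0^\infty\E\min\{d,N_t\}\,dt$. With \eqref{eq:levelone}, this gives
\begin{equation}
\label{eq:deficit}
  \U-\KL_d=\int_0^1\E(d-N_t)_+\,dt+\int_1^\infty\E(N_t-d)_+\,dt
  =\int_{-\sqrt d}^\infty e_d(x)\,dx,
\end{equation}
where $e_d(x)=\E\bigl(\sgn(x)(\xi_d(x)-\Psi_d'(x))\bigr)_+$.

Since $h_1(s)\ge s-1$ and $\U=O(d)$, at most $d/2$ eigenvalues exceed some
$R_0=O(1)$. The others contribute at least $d/2$ to $m_\lambda(1)$, and satisfy
$-\partial_t\log q_t(\lambda_i)\ge1/(2R_0)$ by \eqref{eq:mills}. Therefore
\[
  a(t)\coloneqq|m_\lambda(t)-d|\ge c\,d\min\{1,|t-1|\}.
\]
The integrand in $t$ in \eqref{eq:deficit} is at most
$\E(N_t-m_\lambda)^4/a^3\le(3m_\lambda^2+m_\lambda)/a^3$. For $t\le2$ this is
$O(d^2/a^3+1/a)$. For $t\ge2$ it is $O(m_\lambda/d^2)$, and
$\int_2^\infty m_\lambda\le\U$. So the region $|x|\ge L$ contributes
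$O(L^{-2})+o(1)$ to \eqref{eq:deficit}.

Next, $v\coloneqq\Var\xi_d(x)\le1+|\Psi_d'(x)|/\sqrt d$, and
$e_d(x)\le\min\{\sqrt v,\,v/|\Psi_d'(x)|\}\le2$. Where $\Psi(x)=\infty$,
convexity gives $|\Psi_d'(x)|\to\infty$ and hence $e_d(x)\to0$. If $\mathcal D$
were empty, we would get $\U-\KL_d\to0$, contrary to $\gamma>0$. Thus
$\mathcal D=(x_0,\infty)$, and in particular $1\in\mathcal D$.

\medskip\noindent\emph{Step 3: fluctuations of the count.}
Let $\zeta_d(x)=(\#\{i:W_i^2>t\}-m_\mu(t))/\sqrt d$. We claim that for some
$\sigma\ge0$:
\begin{enumerate}
\item[(a)] $\|\zeta_d(x)-\zeta_d(1)\|_2\to0$ locally uniformly on $\mathcal D$;
\item[(b)] $\Var\xi_d(x)\to\sigma^2$ for every $x\in\mathcal D$;
\item[(c)] $\zeta_d(1)$ converges in law to a variable $\zeta$ with
$\E\zeta^j=\E(\sigma Z)^j$ for $j<\ell$ and $\E\zeta^\ell\le\E(\sigma Z)^\ell$.
\end{enumerate}
All estimates in this step are locally uniform in $x\in\mathcal D$. By
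\eqref{eq:relax} and \eqref{eq:norm},
\[
  \KL_d\le\E\Top_d(W^2)\le H_\mu(t)\le H_\lambda(t)\le\KL_d+O(1).
\]
So Lemma~\ref{lem:stable} applies with $S=O(1)$. Also, for
$\nu\in\{\lambda,\mu\}$, the convex function $x\mapsto H_\nu(t)-\KL_d$ is
locally bounded. Arguing as in \eqref{eq:second}, its first two derivatives are
locally bounded, so $m_\nu(t)=O(d)$ and $H_\nu''(t)=O(d)$. Using
\eqref{eq:mills} and $H_\nu(t)=O(d)$, we get for $R\ge4$
\begin{equation}
\label{eq:classes}
  \sum_{\nu_i<1/R}q_t(\nu_i)=O(d/R),\qquad
  \#\{i:\nu_i>R\}=O(d/R),\qquad
  \#\{i:\nu_i\ge1/R\}=O_R(d).
\end{equation}

Each pair $(W_i,W_j)$ is Gaussian. By the Hermite expansion, even functions of
$W_i$ and $W_j$ have correlation at most $r_{ij}^2$ in absolute value. We use
this on three classes of coordinates.

The coordinates with $\mu_i<1/R$ contribute a count of variance
$O(d/R)+O_R(1)$, by \eqref{eq:corr} and \eqref{eq:classes}.

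For $R'=2^kR$ with $k\ge0$, there are $n'=O(d/R')$ coordinates with
$\mu_i\in(R',2R']$. Each indicator has variance $O(R'^{-1/2})$. By
\eqref{eq:corr}, their count has variance
$O(R'^{-1/2})(n'+\min\{R',n'^2\})=O(n')$. Summing standard deviations over $k$,
the coordinates with $\mu_i>R$ contribute a count of variance $O(d/R)$.

The remaining coordinates form a set $J$ of size $O_R(d)$. By \eqref{eq:corr},
their correlation matrix $P$ satisfies $\|P-I\|_F=O_R(1)$. Let
$\chi:\RR\to[0,1]$ be smooth and even, with $\chi(w)=\one_{w^2>1}$ whenever
$|w^2-1|>\delta$. For large $d$, the sum
$\sum_{i\in J}(\one_{W_i^2>t}-\chi(W_i))$ has variance $O_R(\delta d)$. Choosing
$\delta=\delta(R)$ small, we obtain
\begin{equation}
\label{eq:smooth}
  \limsup_d\|\zeta_d(x)-\zeta_{d,R}\|_2=O(R^{-1/2}),
  \qquad
  \zeta_{d,R}\coloneqq d^{-1/2}\sum_{i\in J}\bigl(\chi(W_i)-\E\chi(W_i)\bigr).
\end{equation}
Since $\zeta_{d,R}$ does not depend on $x$, this proves (a).

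The estimate \eqref{eq:smooth} holds equally for independent coordinates with
variances $\lambda$ or $\mu$. The first case gives (b), with
$\sigma^2=\lim\Var\xi_d(1)$. Apply \eqref{eq:spectra} to $q_1(1-q_1)$ times a
cutoff equal to one on $[1/R,R]$, and bound the remaining terms by
\eqref{eq:classes}. Letting $d\to\infty$, $\eps\to0$ and $R\to\infty$ in turn
shows that
\begin{equation}
\label{eq:variance}
  d^{-1}\sum_iq_t(\mu_i)(1-q_t(\mu_i))\to\sigma^2 .
\end{equation}

We turn to (c). The first $\ell$ moments of $\zeta_{d,R}$ do not change if we
replace $(W_i)_{i\in J}$ by the Gaussian vector
$Y_i=\sqrt{\mu_i}\,(P^{1/2}\mathbf Z)_i$, where $\mathbf Z=(Z_i)_{i\in J}$.
After this replacement, $\zeta_{d,R}$ is an $O_R(1)$-Lipschitz function of
$\mathbf Z$, so each of its moments is bounded by Gaussian concentration. Put
$Q=P^{1/2}-I$, so that $\|Q\|_F\le\|P-I\|_F$. Taylor's theorem gives
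\[
  \sum_{i\in J}\bigl(\chi(Y_i)-\chi(\sqrt{\mu_i}Z_i)\bigr)
  =\sum_{i,j\in J}Q_{ij}\sqrt{\mu_i}\,\chi'(\sqrt{\mu_i}Z_i)Z_j
  +O_R(\|Q\mathbf Z\|^2).
\]
As $\chi'$ is odd, terms with different index sets $\{i,j\}$ are uncorrelated.
The right side thus has variance $O_R(1)$. So, up to $o(1)$ in $L^2$, we may
further replace $Y_i$ by $\sqrt{\mu_i}Z_i$ in $\zeta_{d,R}$. The result is a sum
of independent terms bounded by $d^{-1/2}$. Its standard deviation is
$\sigma+O(R^{-1/2})+o(1)$, by \eqref{eq:smooth} and \eqref{eq:variance}. The
central limit theorem and the moment bounds give
\[
  \lim_{R\to\infty}\limsup_d\bigl|\E\zeta_{d,R}^j-\E(\sigma Z)^j\bigr|=0
  \qquad(j\le\ell).
\]
Now let $R\to\infty$ slowly with $d$. Then $\zeta_{d,R}-\zeta_d(1)\to0$ in
$L^2$, and the first $\ell$ moments of $\zeta_{d,R}$ tend to those of
$\sigma Z$. Tightness, uniform integrability and Fatou's lemma yield (c).

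\medskip\noindent\emph{Step 4: the two limits.}
Let $\Psi^*(y)=\sup_{x\in\mathcal D}(xy-\Psi(x))$. By Step 2, claim (b) and the
central limit theorem,
\begin{equation}
\label{eq:limKL}
  \U-\KL_d\to\int_{\mathcal D}\E\bigl(\sgn(x)(\sigma Z-\Psi'(x))\bigr)_+\,dx
  =\E\Psi^*(\sigma Z).
\end{equation}
For $W$, consider the centered process
$G(x)=dt+\sum_i(W_i^2-t)_+-H_\mu(t)$, whose derivative is $-\zeta_d(x)$ almost
everywhere. Since $H_\mu\le H_\lambda$, we have for every $x$
\[
  \Top_d(W^2)\le\U+\Psi_d(x)+G(1)-\int_1^x\zeta_d(x')\,dx' .
\]
Minimize over a compact interval $\mathcal K\subset\mathcal D$ containing $1$,
and take expectations. By (a), and because $G(1)$ and $\zeta_d(1)$ are centered,
\[
  \U-\E\Top_d(W^2)\ge
  \E\max_{x\in\mathcal K}\bigl(x\zeta_d(1)-\Psi(x)\bigr)-o(1).
\]
The maximum is a Lipschitz function of $\zeta_d(1)$, which is bounded in $L^2$.
We may therefore pass to the limit by (c), and then let $\mathcal K$ increase to
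$\mathcal D$ by monotone convergence. Together with \eqref{eq:norm} and
\eqref{eq:limKL}, this gives
\begin{equation}
\label{eq:gamma}
  \gamma\le\E\Psi^*(\sigma Z)-\E\Psi^*(\zeta).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
We have $\sigma>0$, since otherwise $\zeta=0$ and \eqref{eq:gamma} fails. By
\eqref{eq:mills} with $u=t$, we have $\Psi_d''(x)\ge\Var\xi_d(x)/(2t)$. So
$\Psi'$ is concave on $\mathcal D$ and has slope at least $\sigma^2/2$. The
derivative of $\Psi^*$ is the inverse of $\Psi'$, continued by the constant
$x_0$ to the left of the range of $\Psi'$. It is therefore convex,
non-decreasing and $(2/\sigma^2)$-Lipschitz. Lemma~\ref{lem:moments} applies to
$F(y)=\Psi^*(\sigma y)$ and $\xi=\zeta/\sigma$. It bounds the right side of
\eqref{eq:gamma} by $C\ell^{-3/2}$, with $C$ absolute.
\end{proof}

\subsection{Reconstruction error and exponential clocks}
\label{sec:clocks}

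For reconstruction error we need to control how far a random set falls short of
$k$ elements. When all $t_i$ below equal one, the next lemma is the
uniform-matroid case of the Poisson clock bound of \citet{CCPV}. We let the
clocks start at different times and stop together.

\begin{lemma}[Shortfall bound]
\label{lem:clock}
Let $x\in[0,1]^p$ satisfy $\sum_ix_i=k$, where $k$ is an integer, and let
$t_i\ge0$. If $\mathcal S$ contains each $i$ independently with probability
$1-e^{-x_it_i}$, then $\E(k-|\mathcal S|)_+\le\sum_ix_ie^{-t_i}$.
\end{lemma}

\begin{proof}
For $s\ge0$, let $\mathcal S_s$ contain each $i$ independently with probability
$1-e^{-x_i(t_i-s)_+}$, and put $G(s)=\E\min\{k,|\mathcal S_s|\}$. Except at the
points $t_i$,
\[
  -G'(s)=\E\Bigl[\one_{|\mathcal S_s|<k}
  \sum_{i\notin\mathcal S_s,\ t_i>s}x_i\Bigr]
  \ge\sum_{t_i>s}x_i-G(s).
\]
Here we used $x_i\le1$ when $|\mathcal S_s|<k$, and $\sum_ix_i=k$ otherwise.
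Multiplying by $e^{-s}$ and integrating gives
$G(0)\ge\sum_ix_i(1-e^{-t_i})$, which is the claim.
\end{proof}

\subsection{Proof of the theorems and size of the constants}
\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:first}, and part (ii) is
Lemma~\ref{lem:example}. Part (iii) follows from (i) if $\ell\le3$. Otherwise it
follows from Lemma~\ref{lem:upper} and monotonicity in $\ell$. The last
assertion holds because $\OPT_d\le\U_{d,\ell}$ for every $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
By continuity, it suffices to prove \eqref{eq:LT} when all $\mu_i>0$. Let $\psi$
be the inverse of the convex function $u\mapsto-\log\PP(|Z|>u)$. Then $\psi$ is
concave and increasing, with $\psi(0)=0$. Put
$g_i(s)=(\sqrt{\mu_i}\,\psi(s))^\theta$, so that $g_i(s)/s^\theta$ is
non-increasing. If $\mathcal E$ is a standard exponential variable, then
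$g_i(\mathcal E)$ has the law of $|X_i|^\theta$.

Let $x_i$ be the probability that $|W_i|$ is among the $k$ smallest, with ties
broken by index. Then $\sum_ix_i=k$. The integral of $|W_i|^\theta$ over an
event of probability $x_i$ is at least its integral over the lowest quantiles.
Hence
\begin{equation}
\label{eq:lowW}
  \E\Low_k(|W|^\theta)\ge\sum_i\int_0^{x_i}g_i(-\log(1-u))\,du
  \ge\sum_ix_i\int_0^1g_i(x_is)\,ds .
\end{equation}
For $X$, discard the indices with $x_i=0$, which can only increase $\Low_k$. At
each level $v>0$, Lemma~\ref{lem:clock} with $t_i=g_i^{-1}(v)/x_i$ gives
\[
  \E\bigl(k-\#\{i:|X_i|^\theta\le v\}\bigr)_+
  \le\sum_ix_i\,\PP\bigl(g_i(x_i\mathcal E)>v\bigr).
\]
Integrating over $v$, we obtain
\begin{equation}
\label{eq:lowX}
  \E\Low_k(|X|^\theta)\le\sum_ix_i\int_0^\infty g_i(x_is)\,e^{-s}\,ds .
\end{equation}
The probability density $(1+\theta)s^\theta\one_{s\le1}$ exceeds the density
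$s^\theta e^{-s}/\Gamma(1+\theta)$ on $(0,1]$ and is smaller beyond. So the
non-increasing function $g_i(x_is)/s^\theta$ has the larger mean under the first
density. That is,
\[
  \int_0^\infty g_i(x_is)\,e^{-s}\,ds\le\Gamma(2+\theta)\int_0^1g_i(x_is)\,ds .
\]
With \eqref{eq:lowW} and \eqref{eq:lowX}, this proves \eqref{eq:LT}.

For sharpness it suffices to treat $k=1$, since we can append $k-1$ coordinates
of variance zero. Take all $\mu_i=1$ and let $p\to\infty$. Then
\[
  \E\min_i|X_i|^\theta=\E\,\psi(\mathcal E/p)^\theta
  =(1+o(1))\,\Gamma(1+\theta)\,(\psi'(0)/p)^\theta .
\]
We use the known fact that pairwise independent events can nearly attain the
union bound \citep[see][]{RN}. Let $\mathcal S$ be a uniform singleton with
probability $1-1/p$, the whole index set with probability $1/p^2$, and empty
otherwise. The events $\{i\in\mathcal S\}$ are pairwise independent and have
probability $1/p$. Put $a=-\log(1-1/p)$. Given $\mathcal S$, let the
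$\mathcal E_i$ be independent exponentials, conditioned to be at most $a$ for
$i\in\mathcal S$ and larger than $a$ otherwise. With independent fair signs, the
variables $W_i=\pm\psi(\mathcal E_i)$ are pairwise independent standard
Gaussians. If $\mathcal S\ne\emptyset$, then $\min_i\mathcal E_i$ is
stochastically at most a uniform variable on $[0,a]$. The event
$\mathcal S=\emptyset$ has probability less than $1/p$, and on it
$\min_i\mathcal E_i$ has the law of $a+\mathcal E/p$. Since
$\psi(s)\le\psi'(0)s$,
\[
  \E\min_i|W_i|^\theta\le(1+o(1))\,\frac{(\psi'(0)/p)^\theta}{1+\theta}.
\]
So the ratio of the two expectations tends to $\Gamma(2+\theta)$.

Finally, take $\theta=2$ and $k=p-d$, and apply \eqref{eq:LT} to the coupling
that attains \eqref{eq:levelone}. This gives
$\Tr\Sigma-\KL_d\le6(\Tr\Sigma-\U_{d,1})$, and
$\U_{d,1}\ge\U_{d,2}\ge\OPT_d$. The example above, with $\Sigma=I_p$ and
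$d=p-1$, shows that the supremum equals $6$ at both levels.
\end{proof}

\paragraph{Quantitative interpretation.}
To certify the factor $1+\eps/d$ for all large $d$, where $0<\eps<1$, marginals
of dimension $\Theta(\eps^{-2/3})$ are necessary and sufficient. To certify
$1+d^{-1-\alpha}$ with $0<\alpha\le3/2$, one needs marginals of dimension
$\Omega(d^{2\alpha/3})$. The proof of part (iii) uses compactness and gives no
value for $d_0(\ell)$. We therefore do not claim that the lower bound (ii) is
tight when $\ell$ grows polynomially with $d$.

\end{document}
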